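# SHARP RELATIONS BETWEEN THE ARNOLDI AND GMRES RESIDUALS FOR LARGE LYAPUNOV EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the Arnoldi and GMRES methods of Jaimoukha and Kasenally [*SIAM J. Numer. Anal.*, 31 (1994), pp. 227–251] for the real equation $AP+PA'+BB'=0$, in exact arithmetic and without breakdown. Let $a_k$ and $g_k$ be their relative Frobenius residual norms, and let $s_m=\sum_{k=1}^m a_k^{-2}$. For $A$ symmetric negative definite and $B$ a single column, it is proved that
$$1+s_m\le g_m^{-2}\le 1+s_m+\tfrac14 s_{m-1}^2,$$
and that every value strictly between these bounds occurs with every prescribed Arnoldi history. In the same setting, $g_m$ is determined to within a factor $\sqrt2$ without solving the reduced equation, and the reduced solution can have every nonsingular inertia except the negative definite one. When $B$ has one column and the field of values of $-A$ lies in a sector of half-angle $\alpha<\pi/2$, a bound $g_m^{-1}\le C(1+s_m)$ with $C$ depending only on $\alpha$ holds if and only if $\alpha\le\alpha_*\approx71.82^\circ$. The inequality $g_k^{-2}\ge g_{k-1}^{-2}+a_k^{-2}$ always holds. With two or more columns, every pair of positive histories satisfying it strictly occurs for a symmetric negative definite $A$.

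**Key words.** Lyapunov equation, Arnoldi, GMRES, peak–plateau relation, inertia, total nonnegativity, field of values

**AMS subject classifications.** 65F45, 65F10, 15A24, 15B48

## 1. Introduction

This paper is concerned with two Krylov subspace methods for the Lyapunov equation
$$AP+PA'+BB'=0,\qquad A\in\mathcal R^{N\times N},\quad B\in\mathcal R^{N\times p},\quad \|BB'\|_F=1. \tag{1}$$
For stable $A$ the solution is a controllability Gramian, and low-rank approximations to it are needed in the reduction of large models. Both methods approximate $P$ by $V_mXV_m'$, where $V_m$ is an orthonormal basis of a block Krylov space. The Arnoldi method of Saad [18] fixes $X$ by a Galerkin condition. The GMRES method of Jaimoukha and Kasenally [11] minimises the Frobenius norm of the residual; see also Hu and Reichel [10]. We write $a_m$ and $g_m$ for the two residual norms, and put
$$a_0=g_0=1,\qquad s_m=\sum_{k=1}^m a_k^{-2}.$$
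Exact arithmetic and the absence of breakdown are assumed throughout.

Theorem 2.1 of [11] gives a simple formula for $a_m$. Theorem 2.3 of [11] characterises the GMRES solution by a linear matrix equation, and gives $g_m$ once that equation has been solved. Neither theorem says how much the minimisation can gain. For linear systems this is settled by the identity $g_m^{-2}=1+s_m$ of Brown [3]; see also [4] and [6]. Jaimoukha and Kasenally asked whether a similar connection exists for (1), and what the inertia of the GMRES solution is.

Later work has mostly treated convergence rates and cost. Convergence bounds for the Galerkin method in terms of spectra or fields of values are given in [1], [2] and [19]. Mikkelsen [15] showed that the Arnoldi method for (1) can have any positive residual history. Results of this type for linear systems are in [9] and [12]. Lin and Simoncini [13] developed better solvers for the reduced least squares problem. Lund and Palitta [14] compared its solution with low-rank modifications of the Galerkin solution. The GMRES solution is known to be indefinite in some cases [13], [14], [17]. To our knowledge, neither the values of $g_m$ compatible with a given Arnoldi history nor the possible inertias have been determined.

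Our main result concerns symmetric negative definite $A$ and $p=1$. It shows that the defect in Brown's identity satisfies
$$0\le g_m^{-2}-(1+s_m)\le\tfrac14s_{m-1}^2, \tag{2}$$
and that no narrower bounds hold for any Arnoldi history. The left inequality is an elementary smoothing argument. The right inequality and the sharpness are the new parts. No condition number enters (2). Up to a factor of order $m$, the GMRES residual can be as small as the square of the best Arnoldi residual, and no smaller.

Section 2 describes the two methods in dual form. Section 3 proves (2) and, in the same setting, gives a two-sided estimate of $g_m$ and the possible nonsingular inertias. Section 4 shows how far the square law extends. For $p=1$ it holds uniformly in $m$ exactly up to a critical sector angle. For $p\ge2$ the Arnoldi history gives no positive lower bound on $g_m$, even for symmetric negative definite $A$. Two examples are worked out in §5, and §6 contains the conclusions.

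## 2. Krylov subspace residuals

This section fixes the notation and collects the tools used later.

### 2.1. The two methods

Suppose that $[B\ AB\ \cdots\ A^mB]$ has full column rank. The block Arnoldi process produces $V_{m+1}=[V_m\ Q_{m+1}]$ with orthonormal columns such that
$$AV_m=-V_mT_m+Q_{m+1}F_m',\qquad B=V_mB_m. \tag{3}$$
Here $T_m=-V_m'AV_m$ is block upper Hessenberg. The last $p\times p$ block of $F_m\in\mathcal R^{mp\times p}$ is nonsingular, and its other blocks vanish. For symmetric $X$, the residual of $V_mXV_m'$ in (1) is
$$R_m(X)=V_{m+1}\begin{bmatrix}B_mB_m'-T_mX-XT_m'&XF_m\\F_m'X&0\end{bmatrix}V_{m+1}'. \tag{4}$$

The Arnoldi solution $X_m^A$ makes the leading block vanish, so $a_m=\sqrt2\|X_m^AF_m\|_F$. If the map $X\mapsto T_mX+XT_m'$ is singular, we put $a_m=\infty$. The GMRES solution $X_m^{GM}$ minimises $\|R_m(X)\|_F$, and $g_m$ is the minimum.

**Problem 2.1.** Given $a_1,\dots,a_m$ and a class of data $(A,B)$, find the possible values of $g_m$.

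**Definition 2.1.** A symmetric $Z\in\mathcal R^{mp\times mp}$ and a matrix $U\in\mathcal R^{mp\times p}$ form a *test pair* at step $m$ if
$$T_m'Z+ZT_m=F_mU'+UF_m'. \tag{5}$$
The pair is *normalised* if $\operatorname{tr}(B_m'ZB_m)=1$.

Expanding the trace shows that (5) is equivalent to
$$\operatorname{tr}\left(\begin{bmatrix}Z&U\\U'&0\end{bmatrix}V_{m+1}'R_m(X)V_{m+1}\right)=\operatorname{tr}(B_m'ZB_m)\quad\text{for all symmetric }X. \tag{6}$$

Part (a) of the next lemma is a dual form of [11, Theorem 2.3], without its eigenvalue hypothesis. Part (b) is the usual residual smoothing argument [21].

**Lemma 2.1.** *For every $A$ and $p$, the following hold.*

(a) *$X_m^{GM}$ is unique and $g_m>0$. The $(1,1)$ and $(1,2)$ blocks in (4) for $X=X_m^{GM}$ form a test pair, and*
$$g_m^{-2}=\min\{\|Z\|_F^2+2\|U\|_F^2:\ (Z,U)\text{ a normalised test pair}\}. \tag{7}$$

(b) *$g_m^{-2}\ge g_{m-1}^{-2}+a_m^{-2}$, and hence $g_m^{-2}\ge1+s_m$.*

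*Proof.* Suppose that a nonzero symmetric $P=V_mXV_m'$ satisfies $AP+PA'+tBB'=0$ for a scalar $t$. Write $P=V_kX_kV_k'$ with $k$ minimal. Multiplying the equation by $Q_{k+1}'$ on the left and $V_k$ on the right gives $F_k'X_k=0$. The last block row and column of $X_k$ therefore vanish, a contradiction. The case $t=0$ gives uniqueness, and $t=1$ gives $g_m>0$.

The minimal residual has inner product $g_m^2$ with every $R_m(X)$. By (6), its blocks form a test pair, which becomes normalised on division by $g_m^2$. This pair attains the value $g_m^{-2}$ in (7). By (6) and the Cauchy–Schwarz inequality, no normalised pair gives less.

For (b), clearly $g_m\le g_{m-1}$, so suppose that $a_m<\infty$. The GMRES residual at step $m-1$ has the form $V_mYV_m'$, and is thus orthogonal to $R_m(X_m^A)$. An affine combination of the two approximations gives $g_m^2\le t^2g_{m-1}^2+(1-t)^2a_m^2$. Now minimise over $t$. □

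### 2.2. A single column

Let $p=1$. We number rows and columns from $0$, and write $T=T_m$ and $f=F_m$. With the usual choice of signs, $T$ has subdiagonal entries $-\beta_1,\dots,-\beta_{m-1}$, while $f=\beta_me_{m-1}$ and $B_m=e_0$. All $\beta_k$ are positive. We call any pair $(T_m,\beta_m)$ of this form *data of order $m$*. The data determine $a_k$ and $g_k$ for $k\le m$.

Define
$$\varphi_0=1,\qquad\varphi_k(z)=\frac{\det(zI+T_k)}{\beta_1\cdots\beta_k},\qquad\Phi(z)=(\varphi_0(z),\dots,\varphi_{m-1}(z))'.$$
The Hessenberg determinant recurrence reads
$$(zI+T')\Phi(z)=\varphi_m(z)f. \tag{8}$$

For $0\le\alpha<\pi/2$, a real matrix $T$ is *$\alpha$-sectorial* if $x^*Tx\ne0$ and $|\arg x^*Tx|\le\alpha$ for every complex $x\ne0$. Thus $0$-sectorial means symmetric positive definite. If $-A$ is $\alpha$-sectorial, so is every $T_k$. In this case put
$$y_k=\varphi_k(0)>0,\qquad S_m=\sum_{k=0}^my_k^2,\qquad h_k(z)=\frac{y_k}{\varphi_k(z)}=\prod_\theta(1+z/\theta)^{-1},$$
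where $\theta$ runs over the eigenvalues of $T_k$.

Representations of the Galerkin residual such as (9) below are known [1]. We include a short proof.

**Lemma 2.2.** *If $T$ is $\alpha$-sectorial, then $g_m^{-1}\le S_m$ and*
$$d:=X_m^Af=\varphi_m(T)^{-1}e_0,\qquad a_my_m=\sqrt2\,\|h_m(T)e_0\|. \tag{9}$$

*Proof.* Let $y=\Phi(0)$. By (8), $(yy',y_my)$ is a normalised test pair. Hence $g_m^{-2}\le S_{m-1}^2+2y_m^2S_{m-1}\le S_m^2$.

The matrix $X=X_m^A$ satisfies $X(-T')=TX-e_0e_0'$. By induction,
$$X(-T')^kf=T^kXf-\sum_{j<k}\big(f'(-T)^je_0\big)T^{k-1-j}e_0 .$$
The scalar $f'(-T)^je_0$ vanishes for $j<m-1$ and equals $\beta_1\cdots\beta_m$ for $j=m-1$. Since $\varphi_m(-T')=0$, we obtain $0=\varphi_m(T)Xf-e_0$, and (9) follows. □

The next lemma describes a step in which GMRES gains a great deal, whatever the Arnoldi residual is.

**Lemma 2.3.** *Let $(T_n,\beta_n)$ be $\alpha$-sectorial data of order $n\ge1$, and let $a>0$. There is a family of $\alpha$-sectorial data of order $n+1$, indexed by $\delta>0$ and extending the given data, for which*
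$$a_{n+1}=a\qquad\text{and}\qquad\lim_{\delta\to0}g_{n+1}^{-2}=S_n^2+a^{-2}.$$

*Proof.* Put $y=(y_0,\dots,y_{n-1})'$, $G=[I_n\ \ {-y/y_n}]$ and
$$T_{n+1}=G'T_nG+\delta e_ne_n'.$$
This matrix is $\alpha$-sectorial and has leading block $T_n$. By (8), the first $n$ entries of its last row are $-\beta_ne_{n-1}'$.

The unit vector $v=(y_0,\dots,y_n)'/\sqrt{S_n}$ spans the kernel of $G$. Hence $G'T_nG$ is the orthogonal sum of zero on $v$ and an $\alpha$-sectorial matrix on $v^\perp$. Let $\mathcal L_\delta(X)=T_{n+1}X+XT_{n+1}'$. Then $\mathcal L_0$ annihilates $vv'$ and maps the orthogonal complement of $vv'$ bijectively onto itself. Also $\mathcal L_\delta=\mathcal L_0+O(\delta)$ and $v'\mathcal L_\delta(vv')v=2\delta v_n^2$. Block inversion gives
$$\delta\mathcal L_\delta^{-1}(Y)\to\frac{v'Yv}{2v_n^2}\,vv' ,$$
and the same limit holds for the adjoint of $\mathcal L_\delta$.

Choose $\beta_{n+1}$ so that $\sqrt2\beta_{n+1}\|\mathcal L_\delta^{-1}(e_0e_0')e_n\|=a$. Then $\beta_{n+1}/\delta\to\sqrt2\,av_n/v_0^2$. Each $U$ determines a unique $Z$ through (5). Since $v_0^{-2}=S_n$,
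$$Z\to\sqrt2\,aS_n(v'U)\,vv'$$
uniformly for $\|U\|=1$. By (7),
$$g_{n+1}^2=\max_{\|U\|=1}\frac{Z_{00}^2}{\|Z\|_F^2+2}\to\max_{|t|\le1}\frac{a^2t^2}{a^2S_n^2t^2+1}=\frac1{S_n^2+a^{-2}}.\qquad\square$$

*Remark 2.1.* All $\alpha$-sectorial data of order $n$ come from an equation (1) of order $n+1$ with $-A$ $\alpha$-sectorial. Take $B=e_0$ and $A=-T_{n+1}$ from the proof above. To construct examples, it therefore suffices to construct data.

## 3. The symmetric negative definite case

In this section $A$ is symmetric negative definite and, unless stated otherwise, $p=1$. Then $T$ is positive definite and tridiagonal, with negative off-diagonal entries. The sign $\ge$ between arrays is meant entrywise, and $\preceq$ is the semidefinite order.

### 3.1. The connection between the two methods

We shall construct a test pair and bound each of its entries by earlier Arnoldi residuals. The following sign properties are needed. Part (a) is classical [8].

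**Lemma 3.1.**

(a) *For $z\ge0$, all minors of $(zI+T)^{-1}$ are nonnegative.*

(b) *$M_j:=\varphi_j(T)\varphi_m(T)^{-1}\ge0$ for $0\le j\le m$.*

(c) *If $Y$ is skew symmetric and $TY+YT$ is nonnegative above the diagonal, then so is $Y$.*

(d) *For $x\in\mathcal R^m$ and $0\le j\le m-2$,*
$$\sum_{i=0}^jy_i(Tx)_i=\beta_{j+1}y_jy_{j+1}\left(\frac{x_j}{y_j}-\frac{x_{j+1}}{y_{j+1}}\right).$$

(e) *$Td\ge0$.*

*Proof.* (a) The Cholesky factor of $zI+T$ is bidiagonal with negative subdiagonal. Its inverse is a product of a positive diagonal matrix and matrices $I+te_{i+1}e_i'$ with $t>0$. These factors have nonnegative minors, and the Cauchy–Binet formula applies.

(b) By (8), $\varphi_j(z)/\varphi_{j+1}(z)=\beta_{j+1}e_j'(zI+T_{j+1})^{-1}e_j$. This is a nonnegative combination of functions $(z+\theta)^{-1}$ with $\theta>0$. Its value at $T$ is nonnegative by (a), and $M_j$ is a product of such matrices.

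(c) For $i<j$, the $(i,j)$ entry of $TY+YT$ is $(T_{ii}+T_{jj})Y_{ij}$ minus nonnegative multiples of $Y_{i\pm1,j}$ and $Y_{i,j\pm1}$. These neighbours lie above the diagonal, or on it, where $Y$ vanishes. The induced map on the entries above the diagonal is thus symmetric positive definite with nonpositive off-diagonal coefficients. Such a matrix has a nonnegative inverse [20].

(d) Apply (8) at $z=0$ to $T_{j+1}$. It shows that the left side equals $\beta_{j+1}y_{j+1}x_j-\beta_{j+1}y_jx_{j+1}$.

(e) The matrix $Y=TX_m^A-\frac12e_0e_0'$ is skew symmetric. Moreover, $TY+YT=\frac12(Te_0e_0'-e_0e_0'T)$ is nonnegative above the diagonal. By (c), $Td=\beta_m(Y+\frac12e_0e_0')e_{m-1}\ge0$. □

We can now answer Problem 2.1 for this class, up to the endpoints of an interval.

**Theorem 3.2.**

(a) *If $A$ is symmetric negative definite and $p=1$, then*
$$1+s_m\le g_m^{-2}\le1+s_m+\tfrac14s_{m-1}^2. \tag{10}$$

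(b) *Prescribe positive numbers $a_1,\dots,a_m$ and a value of $g_m^{-2}$ strictly between the bounds in (10). There are a symmetric negative definite $A$ of order $m+1$ and a unit vector $B$ that produce these residual norms.*

*Proof of* (a). The lower bound is Lemma 2.1(b). For the upper bound, put
$$t_0=1,\qquad t_k=\frac1{\sqrt2\,a_k}\quad(k\ge1).$$
For $k\ge1$ we have $0<h_k\le\frac12$ at every eigenvalue of $T_k$. Hence (9) gives
$$y_k\le t_k. \tag{11}$$

Let $W=[M_0d\ \ M_1d\ \cdots\ M_{m-1}d]$. Since $d=M_0e_0$, we have $W\ge0$ and $W_{00}=\|d\|^2=a_m^2/2$. If $Tv=\theta v$, then $v'W=(v'd)\Phi(\theta)'/\varphi_m(\theta)$. By (8), it follows that
$$TW+WT=df'. \tag{12}$$
Thus
$$Z=(W+W')/a_m^2,\qquad U=d/a_m^2$$
is a normalised test pair, with $Z\ge0$ and $2\|U\|^2=a_m^{-2}$. We shall prove that
$$Z_{jk}\le y_jZ_{0k}\quad\text{and}\quad Z_{0k}\le t_k\qquad(0\le j\le k\le m-1). \tag{13}$$
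Together with (11), this gives $Z_{jk}\le t_jt_k$. Then (7) yields
$$g_m^{-2}\le\Big(\sum_{k=0}^{m-1}t_k^2\Big)^2+a_m^{-2}=(1+\tfrac12s_{m-1})^2+a_m^{-2},$$
which is the upper bound in (10).

*Step 1: the first inequality in (13).* By (5), $Y=TZ-fU'$ is skew symmetric and
$$TY+YT=(TU)f'-f(TU)'.$$
Only the last entry of $f$ is nonzero, and $TU\ge0$ by Lemma 3.1(e). The right side is therefore nonnegative above the diagonal. Lemma 3.1(c) gives $(TZ)_{ik}=Y_{ik}\ge0$ for $i<k$. By Lemma 3.1(d), $Z_{jk}/y_j$ is nonincreasing for $0\le j\le k$, as required.

The second inequality in (13) is trivial for $k=0$. Fix $1\le k\le m-1$, and let
$$c=X_k^AF_k=\varphi_k(T_k)^{-1}e_0\in\mathcal R^k.$$
Then $c\ge0$, $c_0>0$ and $2\|c\|=1/t_k$. We compare row $k$ and column $k$ of $W$ with $c$.

*Step 2: the row.* The columns of $TW$ are the vectors $M_jTd\ge0$. By (12), $(WT)_{ki}\le0$ for $i\le m-2$. Lemma 3.1(d), applied to $W'e_k$, gives $W_{kj}\ge y_jW_{k0}$. Parts (d) and (e) of the same lemma, applied at step $k$, give $c_j\le y_jc_0$. Hence
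$$c_0W_{kj}\ge c_jW_{k0}\qquad(0\le j<k). \tag{14}$$

*Step 3: the column.* For nonnegative $x\in\mathcal R^k$ and $w\in\mathcal R^m$, write $x\lhd w$ if $x_iw_j\ge x_jw_i$ whenever $0\le i<j<k$. We claim that, for $z>0$,
$$x\lhd w\quad\Longrightarrow\quad(zI+T_k)^{-1}x\ \lhd\ (zI+T)^{-1}w. \tag{15}$$
Put $\tilde w=(zI+T)^{-1}w\ge0$. Its first $k$ entries form the vector $(zI+T_k)^{-1}\hat w$, where
$$\hat w=(w_0,\dots,w_{k-1})'+\beta_k\tilde w_ke_{k-1}.$$
Increasing the last entry preserves the inequalities defining $\lhd$, so all $2\times2$ minors of $[x\ \hat w]$ are nonnegative. By Lemma 3.1(a) and the Cauchy–Binet formula, they stay nonnegative after multiplication by $(zI+T_k)^{-1}$. This proves (15).

Since $M_k^2e_0\ge0$, we have $e_0\lhd M_k^2e_0$. Applying (15) once for each linear factor of $\varphi_k$ gives
$$c\ \lhd\ \varphi_k(T)^{-1}M_k^2e_0=We_k.$$
In particular,
$$c_0W_{jk}\ge c_jW_{0k}\qquad(0\le j<k). \tag{16}$$

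*Step 4: restriction to step $k$.* Let $\zeta=(Z_{0k},\dots,Z_{k-1,k})'$. Adding (14) and (16) gives $\zeta\ge(Z_{0k}/c_0)c$. Let $\hat Z$ be the leading $k\times k$ block of $Z$. The corresponding block of (5) reads
$$T_k\hat Z+\hat ZT_k=F_k\zeta'+\zeta F_k'.$$
So $(\hat Z,\zeta)$ is a normalised test pair at step $k$. Using (6) with $X=X_k^A$, we find
$$1=2\zeta'c\ge2Z_{0k}\|c\|^2/c_0\ge2Z_{0k}\|c\|=Z_{0k}/t_k .$$
This proves (13), and with it part (a).

*Proof of* (b). The bounds coincide for $m=1$, so let $m\ge2$. Given positive numbers $\omega_k$ and $y_k$ with $y_0=1$, define symmetric data by
$$x'T_kx=\sum_{j=1}^{k-1}\omega_j\Big(\frac{x_j}{y_j}-\frac{x_{j-1}}{y_{j-1}}\Big)^2+\omega_k\frac{x_{k-1}^2}{y_{k-1}^2},\qquad\beta_k=\frac{\omega_k}{y_{k-1}y_k}. \tag{17}$$
This is the classical description of a Jacobi matrix by a loaded string [8]. By (8), these data have $\varphi_k(0)=y_k$. Conversely, all symmetric positive definite data have this form, with $\omega_k=\beta_ky_{k-1}y_k$.

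The matrix $T_k$ does not involve $y_k$. By (9), the prescribed Arnoldi norms are obtained exactly when we choose successively
$$y_k=\sqrt2\,\|h_k(T_k)e_0\|/a_k .$$
The data with these Arnoldi norms are therefore a continuous image of the connected set of all $\omega\in(0,\infty)^m$. The least squares problem has full rank by Lemma 2.1, so $g_m$ is continuous. Its values form an interval, and it remains to approach both bounds.

Take $\omega=(1,\Lambda,\dots,\Lambda)$ and let $\Lambda\to\infty$. From (17),
$$(T_k^{-1})_{ij}=y_iy_j\sum_{l=\max(i,j)+1}^k\omega_l^{-1}.$$
The $y_i$ are bounded by (11), so $T_k^{-1}\to e_0e_0'$. The smallest eigenvalue of $T_k$ tends to $1$, a corresponding unit eigenvector tends to $e_0$, and the other eigenvalues tend to infinity. Therefore $\|h_k(T_k)e_0\|\to\frac12$ and $y_k\to t_k$.

Let $(\theta,v)$ be this eigenpair of $T_m$. Then $\varphi_k(\theta)\to2t_k$ for $1\le k\le m$. By (8),
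$$Z=\frac{v\Phi(\theta)'+\Phi(\theta)v'}{2v_0},\qquad U=\frac{\varphi_m(\theta)v}{2v_0}$$
is a normalised test pair. It satisfies $\|Z\|_F^2+2\|U\|^2\to1+2\sum_{k=1}^mt_k^2=1+s_m$. Lemma 2.1 now gives
$$g_m^{-2}\to1+s_m\qquad(\Lambda\to\infty). \tag{18}$$

For the upper bound, use the same data through step $m-1$. Then $S_{m-1}\to1+\frac12s_{m-1}$. Extending them by Lemma 2.3, with $\alpha=0$ and $a=a_m$, brings $g_m^{-2}$ arbitrarily close to $(1+\frac12s_{m-1})^2+a_m^{-2}$. □

*Remark 3.1.* The proof of (18) is unchanged if the prescribed $a_k$ vary with $\Lambda$ and have positive finite limits. Hence (18) is uniform for $(a_1,\dots,a_m)$ in compact subsets of $(0,\infty)^m$. It also holds at every earlier step of the same data.

For linear systems, Chen and Meurant [4] showed that $\min_{k\le m}a_k\le\sqrt{m+1}\,g_m$. For (1) the exponent changes.

**Corollary 3.3.** *If $A$ is symmetric negative definite and $p=1$, then*
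$$\min_{0\le k\le m}a_k^2\le(1+m/2)\,g_m.$$
*For $m\ge2$, the factor cannot be reduced below $(m-1)/2$, and no bound with a factor depending only on $m$ holds for an exponent smaller than $2$.*

*Proof.* By (10), $g_m^{-1}\le1+s_m/2$, which gives the bound. Now take $a_1=\dots=a_m=\epsilon<1$ in Theorem 3.2(b). This yields examples with $g_m^{-1}\ge(m-1)/(2\epsilon^2)$, for arbitrarily small $\epsilon$. □

### 3.2. The reduced equation and the inertia of its solution

In this subsection we use an orthonormal eigenbasis of $T$. Thus $T=\operatorname{diag}(\theta_i)$, the vector $e_0$ has coordinates $q_i$, and $f_i$ and $d_i=q_i/\varphi_m(\theta_i)$ are the coordinates of $f$ and $d$. Define
$$D=\operatorname{diag}\Big(\sum_j\frac{f_j^2}{(\theta_i+\theta_j)^2}\Big),\qquad C=\Big[\frac{f_if_j}{(\theta_i+\theta_j)^2}\Big],\qquad\sigma_m^2=\sum_i\frac{q_i^2}{\sum_{k=0}^m\varphi_k(\theta_i)^2}.$$

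The elimination in part (a) below uses the known fact that the normal equations are a low-rank modification of the Galerkin ones; see [10], [13] and [14, Proposition 3]. Our interest is in its consequences.

**Theorem 3.4.** *Let $A$ be symmetric negative definite and $p=1$.*

(a) *If $u$ solves $(I+D+C)u=d$, then $g_m^2=2d'u$ and*
$$(X_m^{GM})_{ij}=\frac{q_iq_j}{\theta_i+\theta_j}-\frac{u_if_j+f_iu_j}{(\theta_i+\theta_j)^2}. \tag{19}$$

(b) *$0\preceq C\preceq D$ and $\sigma_m\le g_m\le\sqrt2\,\sigma_m$. Neither constant can be improved uniformly in $m$.*

*Proof.* Put $u=X_m^{GM}f$. By Lemma 2.1(a) and (5), the leading block of the minimal residual has entries $(u_if_j+f_iu_j)/(\theta_i+\theta_j)$. Comparison with (4) gives (19). Multiplying (19) by $f$ gives $u=d-(D+C)u$. The inner product of the GMRES and Arnoldi residuals equals both $g_m^2$ and $2d'u$.

The identity $(\theta_i+\theta_j)^{-2}=\int_0^\infty te^{-t\theta_i}e^{-t\theta_j}\,dt$ shows that $C\succeq0$. In particular, the system for $u$ is nonsingular. Also
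$$x'(D-C)x=\frac12\sum_{i,j}\frac{(x_if_j-f_ix_j)^2}{(\theta_i+\theta_j)^2}\ge0.$$
Hence $g_m^2$ lies between $d'(I+D)^{-1}d$ and twice that number. By (8), $D_{ii}=\|\Phi(\theta_i)\|^2/\varphi_m(\theta_i)^2$, so $d'(I+D)^{-1}d=\sigma_m^2$.

For $m=1$ we have $g_1^2/\sigma_1^2=2(1+D)/(1+2D)$, where $D>0$ is arbitrary. Both constants are approached. □

*Remark 3.2.* The number $(\sum_{k\le m}\varphi_k(\theta)^2)^{-1}$ is the squared GMRES residual norm of the linear system $(A-\theta I)x=B$. So Brown's identity, applied at each Ritz shift and then averaged, gives $g_m^2$ to within a factor $2$. Once the $\theta_i$ and $q_i$ are known, $\sigma_m$ costs $O(m^2)$ operations. The system for $u$, preconditioned by the diagonal matrix $I+D$, has condition number at most $2$.

**Theorem 3.5.**

(a) *If $A$ is symmetric negative definite, then $X_m^{GM}$ has a positive eigenvalue, for every $p$.*

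(b) *For $p=1$ and any $1\le n\le m$, there are a symmetric negative definite $A$ and a vector $B$ for which $X_m^{GM}$ has $n$ positive and $m-n$ negative eigenvalues.*

*Proof.* Taking the trace of (5) for the blocks of the minimal residual gives
$$\operatorname{tr}\big((2T_m^2+F_mF_m')X_m^{GM}\big)=\operatorname{tr}(B_m'T_mB_m)>0,$$
which proves (a).

In (b), the case $n=m$ follows by letting $\beta_m\to0$, since $X_m^{GM}$ then tends to the positive definite matrix $X_m^A$. Let $n<m$, and split the indices into sets $\mathcal I$ and $\mathcal J$ of sizes $n$ and $m-n$. Fix distinct positive $\theta_i$ for $i\in\mathcal I$ and distinct positive $\eta_j$ for $j\in\mathcal J$. For $\epsilon>0$ and large $\Lambda$, set
$$f_i=\epsilon\quad(i\in\mathcal I),\qquad\theta_j=\Lambda\eta_j,\quad f_j=\epsilon\Lambda\quad(j\in\mathcal J).$$
These values come from tridiagonal data. To see this, run the Lanczos process on $\operatorname{diag}(\theta_i)$ from $f$, reverse the order of the basis and adjust its signs.

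By (8), $\sum_iq_if_i/(z+\theta_i)=1/\varphi_m(z)$. Hence $q$ is the unit vector whose entries are a common positive multiple of $1/\big(f_i\prod_{l\ne i}(\theta_l-\theta_i)\big)$. As $\Lambda\to\infty$, we have $q_j=O(\Lambda^{-n})$ on $\mathcal J$. On $\mathcal I$, the $q_i$ have nonzero limits $\bar q_i$ independent of $\epsilon$. Let $\mathbf 1$ be the vector of ones, and put
$$H=\Big[\frac{\bar q_i\bar q_l}{\theta_i+\theta_l}\Big]_{i,l\in\mathcal I}\succ0,\qquad w=H\mathbf 1,\qquad\kappa=\mathbf 1'H\mathbf 1,\qquad\xi_j=\eta_j^{-2}.$$
From $d_i=\sum_lq_iq_lf_l/(\theta_i+\theta_l)$ we get $d_{\mathcal I}\to\epsilon w$ and $\Lambda d_{\mathcal J}\to0$.

Write $(I+D+C)u=d$ in the unknowns $u_{\mathcal I}$ and $\Lambda u_{\mathcal J}$, and multiply the rows in $\mathcal J$ by $\Lambda$. As $\Lambda\to\infty$, the matrix tends to a block lower triangular one. Its diagonal blocks are $I+O(\epsilon^2)$, and its lower block is $\epsilon^2\xi\mathbf 1'$. Consequently,
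$$\lim u_{\mathcal I}=\epsilon w+O(\epsilon^3),\qquad\lim\Lambda u_{\mathcal J}=-\epsilon^3\kappa\xi+O(\epsilon^5).$$

Multiply the rows and columns of (19) indexed by $\mathcal J$ by $\Lambda/\epsilon^2$. This preserves inertia. Letting first $\Lambda\to\infty$ and then $\epsilon\to0$, we obtain
$$\begin{bmatrix}H&-w\xi'\\-\xi w'&\big[\kappa(\xi_j+\xi_l)/(\eta_j+\eta_l)^2\big]\end{bmatrix}.$$
Since $w'H^{-1}w=\kappa$, the Schur complement of $H$ has entries
$$\kappa\Big(\frac{\xi_j+\xi_l}{(\eta_j+\eta_l)^2}-\xi_j\xi_l\Big)=-\frac{2\kappa}{\eta_j\eta_l(\eta_j+\eta_l)^2}.$$
It is negative definite, because $[(\eta_j+\eta_l)^{-2}]$ is the Gram matrix of the independent functions $\sqrt t\,e^{-t\eta_j}$. The limit is thus nonsingular with the required inertia. So is $X_m^{GM}$, for small $\epsilon$ and then large $\Lambda$. □

## 4. Extensions to other data

We now drop symmetry and the restriction to one column in turn.

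### 4.1. Sectorial matrices

For $0\le\alpha<\pi/2$, let $\gamma_m(\alpha)$ be the least constant such that
$$g_m^{-1}\le\gamma_m(\alpha)(1+s_m)$$
whenever $p=1$ and $-A$ is real and $\alpha$-sectorial.

**Problem 4.1.** Find the angles for which $\gamma_m(\alpha)$ is bounded in $m$.

Define
$$\mu(\alpha)=\min_{r\ge0}\,(1+r)^2(1+2r\cos2\alpha+r^2)\in(0,1].$$
With $t=1+r>1$, the expression being minimised is at least $1$ exactly when
$$-2\cos2\alpha\le t-1+t^{-1}+t^{-2}.$$
The right side is least at the real root $\tau\approx1.5214$ of $\tau^3=\tau+2$. Thus $\mu(\alpha)=1$ if and only if $\alpha\le\alpha_*$, where
$$\cos2\alpha_*=-\tfrac12(\tau-1+\tau^{-1}+\tau^{-2}),\qquad\alpha_*\approx71.82^\circ .$$

**Theorem 4.1.** *For every $0\le\alpha<\pi/2$,*
$$\gamma_m(\alpha)\le12\,\mu(\alpha)^{-\lfloor m/2\rfloor}.$$
*For $\alpha_*<\alpha<\pi/2$ and $m\ge3$,*
$$\gamma_m(\alpha)\ge\frac{\mu(\alpha)^{-\lfloor(m-3)/2\rfloor}}{8\cos^2\alpha}.$$
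*Hence $\gamma_m(\alpha)\le12$ for $\alpha\le\alpha_*$, whereas $\gamma_m(\alpha)^{1/m}\to\mu(\alpha)^{-1/2}>1$ for $\alpha>\alpha_*$.*

*Proof.* Let $z=|z|e^{i\psi}$ with $|\psi|\le\alpha$. A real eigenvalue $\theta$ of $T_k$ gives $|1+z/\theta|\ge1$. For a conjugate pair $|\theta|e^{\pm i\chi}$, put $r=|z|/|\theta|$. Then
$$|1+z/\theta|^2|1+z/\bar\theta|^2=(1+r^2)^2+4r(1+r^2)\cos\psi\cos\chi+4r^2(\cos^2\psi+\cos^2\chi-1).$$
This expression is nondecreasing in $\cos\psi$ and $\cos\chi$. Its value at $\psi=\chi=\alpha$ is $(1+r)^2(1+2r\cos2\alpha+r^2)\ge\mu$. Hence $|h_k|^2\le\mu^{-\lfloor k/2\rfloor}$ on the sector.

The Crouzeix–Palencia theorem [5] states that $\|h(T)\|_2$ is at most $1+\sqrt2$ times the maximum of $|h|$ on the field of values of $T$, for any rational $h$ without poles there. With (9), it gives
$$y_k^2\le2(1+\sqrt2)^2\mu^{-\lfloor k/2\rfloor}a_k^{-2}\le12\,\mu^{-\lfloor m/2\rfloor}a_k^{-2}\qquad(1\le k\le m).$$
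The upper bound follows from $g_m^{-1}\le S_m$.

Now let $\alpha>\alpha_*$, and let $r>0$ attain $\mu(\alpha)$. Put $l=\lfloor(m-3)/2\rfloor$ and $n=2l+2$. Take a real normal matrix of order $n$ with distinct eigenvalues $re^{\pm i\alpha}$ and $\rho_je^{\pm i\alpha}$, $1\le j\le l$, where the $\rho_j$ are close to $1$. This matrix is $\alpha$-sectorial. Choose a cyclic unit vector close to the invariant plane of $re^{\pm i\alpha}$, and reduce the matrix orthogonally to Hessenberg form $T_n$ starting from that vector.

At $z=re^{\pm i\alpha}$, the pair $re^{\pm i\alpha}$ contributes the factor $16\cos^2\alpha$ to $|h_n(z)|^{-2}$. Each other pair contributes a factor close to $\mu$. Thus
$$\Gamma:=2\|h_n(T_n)e_0\|^2$$
can be made arbitrarily close to $\mu^{-l}/(8\cos^2\alpha)$.

Fix $T_n$ and let $\beta_n\to0$. Then $y_n\to\infty$ and $a_n^{-2}=y_n^2/\Gamma$, while $a_1,\dots,a_{n-1}$ stay fixed. For each $\beta_n$, Lemma 2.3 gives an extension with $a_{n+1}=1$ and $g_{n+1}^{-1}\ge S_n\ge y_n^2$. If $m=n+2$, extend once more with $a_m=1$. In either case,
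$$\gamma_m(\alpha)\ge\frac{y_n^2}{y_n^2/\Gamma+s_{n-1}+3}\to\Gamma.\qquad\square$$

### 4.2. Several columns

For $p\ge2$, Lemma 2.1(b) is the only restriction on the two histories, apart from its equality cases.

**Theorem 4.2.** *Let $p\ge2$ and $g_0=1$. Let $a_k$ and $g_k$ be positive numbers with*
$$g_k^{-2}>g_{k-1}^{-2}+a_k^{-2}\qquad(1\le k\le m). \tag{20}$$
*There are a symmetric negative definite $A$ of order $(m+1)p$ and a matrix $B$ with $p$ columns and $\|BB'\|_F=1$ for which these are the Arnoldi and GMRES residual norms.*

*Proof.* We take $A$ and $B$ block diagonal, built from $p$ one-column problems of order $m+1$. The block Krylov space is the orthogonal sum of the individual spaces, and $BB'$ is block diagonal. Both methods therefore decouple, and their squared residual norms add. Replacing a unit right-hand side vector by a multiple $b$ of it multiplies the squared residual norms by $\|b\|^4$.

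Let $\mathcal B\subset(0,\infty)^m$ be a closed ball about $g=(g_1,\dots,g_m)$, so small that (20) holds with any $x\in\mathcal B$ in place of $g$. For $x\in\mathcal B$, put $x_0=1$ and
$$\hat a_k(x)=(x_k^{-2}-x_{k-1}^{-2})^{-1/2}<a_k .$$
Let $0<\epsilon<1$, and choose the problems as follows.

- For the first, use (17) with Arnoldi norms $\hat a_k(x)$ and $\omega=(1,\Lambda,\dots,\Lambda)$. Then scale its right-hand side vector so that $\|b\|^4=1-\epsilon$.
- For each of the others, take $\|b\|^4=\epsilon/(p-1)$ and $\omega=(1,\dots,1)$. Prescribe the squared Arnoldi norms, after scaling, to be $\big(a_k^2-(1-\epsilon)\hat a_k(x)^2\big)/(p-1)$.

The combined problem has $\|BB'\|_F=1$ and Arnoldi norms exactly $a_k$. Its vector $\Psi(x)$ of GMRES norms is continuous in $x$. The last $p-1$ problems contribute at most $\epsilon$ to each $\Psi_k(x)^2$. By Remark 3.1, the contribution of the first tends to $(1-\epsilon)x_k^2$ uniformly on $\mathcal B$ as $\Lambda\to\infty$.

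For small $\epsilon$ and large $\Lambda$, the map $x\mapsto g+x-\Psi(x)$ therefore takes $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(x)=g$. □

## 5. Worked examples

Two small examples show the effects described above in closed form.

*Example 1.* Let
$$T_2=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad\beta_2=\beta.$$
Then $a_1^{-2}=2$ and $a_2^{-2}=18/(5\beta^2)$. The normalised test pairs are
$$Z=\begin{bmatrix}1&1\\1&t\end{bmatrix},\qquad U=\frac1\beta\begin{bmatrix}2-t\\2t-1\end{bmatrix}.$$
The minimum in (7) occurs at $t=8/(\beta^2+10)$, and
$$g_2^{-2}=1+s_2+\frac{32}{5(\beta^2+10)}.$$
The defect is positive and smaller than $s_1^2/4=1$, in agreement with (10).

Since $X_2^{GM}f=g_2^2U$, the last diagonal entry of $X_2^{GM}$ has the sign of $6-\beta^2$. With $\beta=3$, we see that $X_2^{GM}$ is indefinite for $B=e_0$ and the negative definite matrix
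$$A=\begin{bmatrix}-1&1&0\\1&-2&3\\0&3&-10\end{bmatrix}.$$

*Example 2.* Let
$$T_2=\begin{bmatrix}\epsilon&1\\-1&\epsilon\end{bmatrix},\qquad\beta_2=\sqrt\epsilon.$$
By (9), $a_1^2=1/(2\epsilon^2)$ and $a_2^2=1/(8\epsilon(1+\epsilon^2))$. Also $S_2\ge1/\epsilon$. Lemma 2.3 gives an extension with $a_3=1/\epsilon$ and $g_3\le\epsilon$. Thus, with $p=1$ and $A+A'$ negative definite, the first three Arnoldi residuals can all be arbitrarily large while the third GMRES residual is arbitrarily small.

## 6. Conclusions

For symmetric negative definite $A$ and one column, Brown's identity becomes the interval (10), which is sharp for every Arnoldi history. In this case $g_m$ can be found to within a factor $\sqrt2$ without solving the reduced equation. The reduced solution can have any nonsingular inertia with a positive eigenvalue. For real sectorial matrices and one column, the bound $g_m^{-1}\le C(1+s_m)$ holds uniformly in $m$ exactly up to the angle $\alpha_*$. With several columns, every pair of histories satisfying (20) occurs.

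The following questions are not settled here.

- For $\alpha_*<\alpha<\pi/2$ and $p=1$, is $g_m^{-1}$ bounded by a higher power of $1+s_m$, uniformly in $m$?
- For symmetric negative definite $A$ and $p=1$, which complete sequences $g_1,\dots,g_m$ can accompany a given Arnoldi history?
- Does Theorem 3.4(b) have a block version with an absolute constant?
- Is there an analogue of (10) for extended and rational Krylov spaces [7], [16]?
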